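# Minimizing convex functions with bounded variation modulo linear terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The efficiency of cutting-plane methods is usually expressed through the variation of the objective over the feasible set. We replace it by the variation $\nu$ *modulo linear functions*. In dimension $n$, the worst-case number of oracle calls needed to certify accuracy $\epsilon$ turns out to be of order $1+n\ln(1+\nu/\epsilon)$, for all $\epsilon>0$. In this class, finding a solution can be exponentially cheaper than certifying it. On the simplex, for fixed $K>1$, accuracy $K\nu$ takes $(1+o(1))\log_K n$ calls, whereas its certificate takes $\Theta(n)$. On some other polytopes, even the primal task takes $\Theta(n)$ calls.

**Keywords:** convex optimization, cutting-plane methods, center of gravity, accuracy certificates, lower complexity bounds.

## 1 Introduction

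**Motivation.** Let $Q\subset\mathbb R^n$ be a convex body, and let a convex function $f$ be given by a first-order oracle. We study the number of oracle calls needed for the problem

$$f^*=\min_x\{f(x):\ x\in Q\}. \tag{1.1}$$

The classical estimates involve either the Lipschitz constant of $f$ or its variation

$$V(f)=\max_Q f-\min_Q f .$$

Nesterov [11] pointed out that a linear term can make both quantities arbitrarily large, and he removed this defect for the first one. In the estimates for dual averaging, the Lipschitz constant can be replaced by the diameter $M$ of the set of subgradients (see [2] for a local version). His answer has three notable features. The linear part costs one iteration, dual solutions are available at the same rate as primal ones, and in the Euclidean setting the dimension plays no role.

The second quantity is not treated in [11]. Its natural replacement is

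$$\nu=\nu(f)=\min_{s\in\mathbb R^n}V\big(f-\langle s,\cdot\rangle\big). \tag{1.2}$$

This measure is affine invariant. It satisfies $\nu\le V(f)$, and also $\nu\le MR$ if $Q$ lies within distance $R$ of one of its points. Can $\nu$ take the place of $V(f)$?

We have not found this question in the literature. The center of gravity method [8], [12] needs $O(n\ln (V(f)/\epsilon))$ calls, which is optimal in terms of $V(f)$ [10]. The estimates for fast cutting-plane methods [6] and for accuracy certificates [3], [9] also grow with the linear part. A preliminary cut easily gives $O(n\ln(n\nu/\epsilon))$ calls (see Section 2), but this is not the right order.

To state the answer, consider the functions with $\nu(f)\le1$. Let $\mathcal P(Q,K)$ be the least number of calls with which a deterministic method always finds $\bar x\in Q$ with $f(\bar x)-f^*\le K$. Define $\mathcal D(Q,K)$ in the same way, with $f^*$ replaced by the best lower bound implied by the collected linearizations. Thus $\mathcal P\le\mathcal D$. We prove the following.

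1. The largest value of $\mathcal D(Q,K)$ in dimension $n$ is of order $1+n\ln(1+1/K)$, uniformly in $n$ and $K>0$. It is attained by a method without parameters. Already for $N\le n$, this method has gap $O(n\nu/N)$ after $N$ calls.

2. On the simplex with $m$ vertices, $\mathcal D=\Theta(m)$ for each fixed $K$. The primal complexity has a threshold: $\mathcal P=(1+o(1))\log_Km$ for $K>1$, and $\mathcal P=\Theta(m)$ for $K<1$. The logarithmic upper bound holds for every polytope with $m$ vertices.

3. For $1\le K\le c\sqrt{n/\ln n}$, there are $n$-dimensional polytopes with $\mathcal P\ge cn/(K\ln 2K)$. Here $c>0$ is an absolute constant.

4. On the Euclidean ball, $\mathcal P=O(1+K^{-2})$. Yet there are symmetric bodies arbitrarily close to the ball with $\mathcal P\ge n-1$ for all $K<\frac12$.

So $\nu$ can replace $V(f)$, but each of the three features above is lost. Item 2 also contrasts with the standard problem classes, where a primal guarantee brings a certificate at no extra cost [4].

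We count oracle calls only, not arithmetic operations. The worst-case order of $\mathcal P$ for growing $K$ is not fully settled: item 3 differs from the upper bound by the factor $\ln 2K$, and it does not cover $K\gg\sqrt{n/\ln n}$.

Section 2 collects the facts on gaps and centers of gravity. Section 3 presents the optimal primal-dual method, and Section 4 the fast primal methods for polytopes. The primal lower bounds are in Section 5. Section 6 deals with the ball.

**Notations and generalities.** We assume that $f$ is continuous and has a subgradient at every point of $Q$. At $x_k\in Q$, the oracle returns

$$\ell_k(x)=f(x_k)+\langle g_k,x-x_k\rangle,\qquad g_k\in\partial f(x_k).$$

A method must work for every such oracle. By (1.2), there is an affine function $a$ with

$$a-\nu\le f\le a\quad\text{on }Q. \tag{1.3}$$

It is unknown to the method. Our upper bounds rest on two properties of the affine functions $u_k=a-\ell_k$:

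$$u_k\ge0\ \text{ on }Q,\qquad u_k(x_k)\le\nu . \tag{1.4}$$

We write $x^{(i)}$ for coordinates, $[m]=\{1,\dots,m\}$, and $\operatorname{cg}P$ for the center of gravity of $P$. The simplex $\Sigma_m=\{x\in\mathbb R^m_+:\sum_ix^{(i)}=1\}$ and other polytopes are regarded as bodies in their affine hulls.

## 2 Gaps and centers of gravity

After the calls at $x_0,\dots,x_k$, define, as in the level method [7],

$$\varphi_k=\max_{i\le k}\ell_i,\qquad \underline f_k=\min_Q\varphi_k,\qquad \bar f_k=\min_{i\le k}f(x_i),\qquad \Delta_k=\bar f_k-\underline f_k . \tag{2.1}$$

The lower bound meant in the definition of $\mathcal D$ is $\underline f_k$. By the minimax theorem, it equals $\min_Q\sum_i\lambda_i\ell_i$ for some convex weights $\lambda_i$, which form a dual certificate. For any convex weights,

$$\Delta_k\le\max_{x\in Q}\sum_i\lambda_i\langle g_i,x_i-x\rangle .$$

Hence our lower bounds for $\mathcal D$ also apply to gap functions of the type used in [9], [11].

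We need Grünbaum's inequality [5]: if a closed half-space contains the center of gravity of a convex body $P\subset\mathbb R^d$, then it contains at least the fraction $(\frac d{d+1})^d>\frac1e$ of its volume. We also need a consequence of the Brunn–Minkowski inequality, which says that the center cannot move far unless much volume is lost.

**Lemma 1** *Let $P'\subseteq P\subset\mathbb R^d$ be convex bodies, $\rho=(\operatorname{vol}P'/\operatorname{vol}P)^{1/d}$, and let an affine function $u$ be nonnegative on $P$. Then*

$$u(\operatorname{cg}P')\le\big(1+d(1-\rho)\big)\,u(\operatorname{cg}P), \tag{2.2}$$

$$\max_Pu\le(d+1)\,u(\operatorname{cg}P). \tag{2.3}$$

**Proof:**
We may assume that $u$ is not constant. On $[\min_Pu,\max_Pu]$, the function

$$t\mapsto\big(\operatorname{vol}\{z\in P:\ u(z)\ge t\}/\operatorname{vol}P\big)^{1/d}$$

is continuous, strictly decreasing and, by the Brunn–Minkowski inequality, concave. So its inverse $\tau(s)$, $s\in[0,1]$, is concave, and $\tau(1)\ge0$.

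Among the subsets of $P$ with the volume of $P'$, the cap $\{u\ge\tau(\rho)\}$ has the largest mean value of $u$. This mean is

$$A(\rho)=\frac d{\rho^{d}}\int_0^\rho\tau(s)s^{d-1}ds=d\int_0^1\tau(\rho s)s^{d-1}ds .$$

The second expression shows that $A$ is concave. The first gives $A'(1)=d\tau(1)-dA(1)\ge-dA(1)$. Therefore $A(\rho)\le(1+d(1-\rho))A(1)$ on $[0,1]$. It remains to note that $A(1)=u(\operatorname{cg}P)$ and $A(0)=\max_Pu$. □

Inequality (2.3) is the classical Minkowski–Radon bound. Let us apply it to the points

$$x_0=\operatorname{cg}Q,\qquad x_1\in\operatorname{Arg\,min}_Q\ell_0 . \tag{2.4}$$

By (1.4), we have $0\le f-\ell_0\le u_0\le(n+1)\nu$ on $Q$. Consequently,

$$\Delta_k\le f(x_1)-\ell_0(x_1)\le(n+1)\nu,\qquad k\ge1. \tag{2.5}$$

Moreover, all solutions lie in the cap

$$C=\{x\in Q:\ \ell_0(x)\le f(x_1)\}, \tag{2.6}$$

and the variation of $f$ over $C$ is at most $2(n+1)\nu$. The classical method on $C$ thus needs $O(n\ln(n\nu/\epsilon))$ calls.

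If $Q$ is centrally symmetric, then $u_0\le2\nu$ on $Q$, and the factor $n+1$ in these bounds becomes $2$. The difficulty lies in the non-symmetric case.

## 3 An optimal primal-dual method

We add to the problem $n+1$ artificial variables $y\in\mathbb R_+^{n+1}$ with cost $|y|=\sum_jy^{(j)}$. They do not change the solutions, but they push the center of gravity down to the lower half of the gap. Put $d=2n+1$ and

$$E_k=\{(x,y)\in Q\times\mathbb R^{n+1}_+:\ \varphi_k(x)+|y|\le\bar f_k\}\subset\mathbb R^d .$$

> **Initialization:** Call the oracle at the points $x_0$ and $x_1$ given by (2.4).
>
> **Iteration** ($k\ge1$):
>
> 1. If $\Delta_k=0$, stop.
> 2. Set $(x_{k+1},y_{k+1})=\operatorname{cg}E_k$ and call the oracle at $x_{k+1}$. $\qquad$ (3.1)

As long as $\Delta_k>0$, the sets $E_k$ are nested convex bodies, and

$$r_k^d\stackrel{\rm def}{=}\operatorname{vol}E_k=\frac1{(n+1)!}\int_Q(\bar f_k-\varphi_k(x))_+^{n+1}\,dx . \tag{3.2}$$

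Each coordinate $y^{(j)}$ has maximum $\Delta_k$ on $E_k$. So (2.3) gives

$$|y_{k+1}|\ge\frac{n+1}{d+1}\Delta_k=\tfrac12\Delta_k . \tag{3.3}$$

For $k\ge2$, we measure the loss of volume by $\omega_k=d(1-r_k/r_{k-1})$. The set $E_k$ lies in the half-space $\langle g_k,x-x_k\rangle\le0$, and $g_k\ne0$ since $\Delta_k>0$. By Grünbaum's inequality, $r_k/r_{k-1}\le(1-\frac1e)^{1/d}\le1-\frac1{ed}$. Thus

$$\omega_k\ge1/e. \tag{3.4}$$

The key fact is that the loss is much larger when the gap is large compared with $\nu$.

**Lemma 2** *Let $k\ge2$ and $\Delta_{k+1}>0$. Denote $B_k=a(x_{k+1})+|y_{k+1}|-\underline f_k$. Then*

$$\max\{B_k,\Delta_k\}\le\Lambda_k\stackrel{\rm def}{=}3\nu(1+\omega_k+\omega_{k+1}). \tag{3.5}$$

**Proof:**
Since $\operatorname{cg}E_k\in E_k$, we have $\ell_k(x_{k+1})+|y_{k+1}|\le\bar f_k$. Apply (2.2) to the bodies $E_k\subseteq E_{k-1}$ and the function $(x,y)\mapsto u_k(x)$. In view of (1.4), this gives

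$$B_k-\Delta_k\le u_k(x_{k+1})\le\nu(1+\omega_k). \tag{3.6}$$

Next, write $\bar f_k-\bar f_{k+1}=\beta\Delta_k$ with $\beta\in[0,1]$. As $\bar f_k-\varphi_k\le\Delta_k$ on $Q$,

$$(\bar f_{k+1}-\varphi_{k+1})_+\le(1-\beta)(\bar f_k-\varphi_k)_+ .$$

By (3.2), $r_{k+1}/r_k\le(1-\beta)^{(n+1)/d}\le1-\frac{n+1}d\beta$. Hence $(n+1)\beta\le\omega_{k+1}$, and

$$\tfrac32\Delta_k-B_k\overset{(3.3)}{\le}\bar f_k-a(x_{k+1})\overset{(1.3)}{\le}\beta\Delta_k\overset{(2.5)}{\le}\nu\,\omega_{k+1}. \tag{3.7}$$

Adding (3.6) and (3.7) with weights $3$ and $2$ gives the bound for $B_k$. The weights $2$ and $2$ give the bound for $\Delta_k$. □

**Theorem 1** *For any $N\ge3$, unless it has already stopped at an exact solution, method (3.1) satisfies*

$$\bar f_N-f^*\le\Delta_N\le\frac{4\nu}{\exp\left(\frac{N-2}{8(2n+1)}\right)-1}. \tag{3.8}$$

*In particular, $\mathcal D(Q,K)\le4+8(2n+1)\ln(1+4/K)$.*

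**Proof:**
Assume $\Delta_N>0$, and let $z$ minimize $\varphi_N$ on $Q$. Fix $k$ with $2\le k\le N-1$, and consider

$$H=\{(x,y)\in E_k:\ a(x)+|y|\le\underline f_k+B_k\}.$$

This set is cut from $E_k$ by a hyperplane through $\operatorname{cg}E_k$. So $(\operatorname{vol}H)^{1/d}\ge\frac d{d+1}r_k\ge\frac34r_k$.

The convex function $\varphi_N(x)+|y|$ equals $\underline f_N$ at $(z,0)$. On $H$ it is at most $\underline f_N+\Lambda_k$, because $\varphi_N\le a$ and $\underline f_k\le\underline f_N$. Put $\theta=\Delta_N/\Lambda_k$. By (3.5), $\theta\le1$, and therefore

$$(1-\theta)(z,0)+\theta H\subseteq E_N .$$

It follows that $r_N\ge\frac34\theta r_k$. In terms of the increasing sequence

$$t_j=\frac{4\nu\,r_N}{\Delta_N\,r_j},\qquad 1\le j\le N,$$

this reads $1\le t_k(1+\omega_k+\omega_{k+1})$. Hence

$$1+t_k\le t_k(2+\omega_k+\omega_{k+1})\overset{(3.4)}{\le}4t_k(\omega_k+\omega_{k+1}). \tag{3.9}$$

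On the other hand, $t_j-t_{j-1}=t_j\omega_j/d$. So for $j=k$ and $j=k+1$,

$$\ln\frac{1+t_j}{1+t_{j-1}}\ge\frac{t_j-t_{j-1}}{1+t_j}\ge\frac{t_k}{1+t_k}\cdot\frac{\omega_j}d .$$

Together with (3.9), this gives $\ln\frac{1+t_{k+1}}{1+t_{k-1}}\ge\frac1{4d}$. There are at least $\frac{N-2}2$ even values of $k$ in our range. Summing over them, we get $\ln(1+t_N)\ge\frac{N-2}{8d}$. Since $t_N=4\nu/\Delta_N$, this is (3.8). □

For the converse we use the classical lower bound [10], [1]. There are absolute constants $c,K_0>0$ such that, on the $n$-dimensional cube, minimizing the functions with $V(f)\le1$ to accuracy $K\le K_0$ takes at least $cn\ln(1+1/K)$ calls.

**Theorem 2** *We have $\mathcal D(\Sigma_m,K)\ge m/(1+K)$. Consequently, up to absolute constant factors,*

$$\sup_{Q\subset\mathbb R^n}\mathcal D(Q,K)\asymp1+n\ln(1+1/K),\qquad n\ge1,\quad K>0. \tag{3.10}$$

**Proof:**
Take $f(x)=-m\min_ix^{(i)}$, whose values on $\Sigma_m$ lie in $[-1,0]$. Let the oracle always return one of the pieces $-mx^{(i)}$. After $N$ calls, the model contains at most $N$ pieces. At the uniform distribution on their indices, its value is at most $-m/N$. So the certified error is at least $m/N-1$, which proves the first claim.

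With $m=n+1$, this gives the lower bound in (3.10) for $K\ge K_0$. For $K\le K_0$ we use the cube. At least one call is always necessary, and the upper bound is Theorem 1. □

## 4 Primal methods for polytopes

Let $Q=\operatorname{Conv}\{v_1,\dots,v_m\}$ and $\nu(f)\le1$. Fix $a$ with $a-1\le f\le a$, and let $v_*$ be a vertex minimizing $a$. Then

$$\ell_k(v_*)\le a(v_*)\le f^*+1\quad\text{for all }k. \tag{4.1}$$

We now replace volume by the number of vertices.

> **Initialization:** Set $S_0=[m]$.
>
> **Iteration** ($k\ge0$):
>
> 1. Call the oracle at $x_k=\frac1{|S_k|}\sum_{i\in S_k}v_i$.
> 2. Choose $S_{k+1}\subseteq S_k$. $\qquad$ (4.2)

If $S_{k+1}\neq\emptyset$, denote $q_k=|S_k|/|S_{k+1}|$. Since $u_k\ge0$ at all vertices, we have a discrete counterpart of (2.2):

$$u_k(x_{k+1})\le q_k\,u_k(x_k). \tag{4.3}$$

**Theorem 3** *Let $Q$ be a polytope with $m$ vertices, of any dimension.*

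1. *For every integer $q\ge2$, we have $\mathcal P(Q,q+1)\le\lceil\log_qm\rceil$.*
2. *For fixed $K>1$ and $m\to\infty$, we have $\mathcal P(Q,K)\le(1+o(1))\log_Km$, uniformly in $Q$.*

**Proof:**
1. Keep in $S_{k+1}$ the $\lceil|S_k|/q\rceil$ indices with the smallest values $\ell_k(v_i)$. Then $q_k\le q$, and one index remains after $N=\lceil\log_qm\rceil$ calls.

For some $k<N$ we have $\ell_k(x_{k+1})\le\ell_k(v_*)$. Indeed, take the iteration that discards $v_*$, or $k=N-1$ if $v_*$ survives. Return the point $x_{j+1}$, where $j<N$ minimizes $\ell_j(x_{j+1})$. By (4.1) and (4.3),

$$f(x_{j+1})\le\ell_j(x_{j+1})+u_j(x_{j+1})\le f^*+1+q .$$

2. First run the preceding method with $q=1+\lceil\sqrt{\ln m}\rceil$ and evaluate $f$ at its output. This takes $O(\ln m/\ln\ln m)$ calls and gives a value $b_{-1}\le f^*+q+1$. Then restart (4.2) with $\theta=K-1$ and the rule

$$b_k=\min\{b_{k-1},f(x_k)\},\qquad S_{k+1}=\{i\in S_k:\ \ell_k(v_i)\le b_k-\theta\}.$$

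Stop when the set becomes empty, and return the best point found. When $v_*$ is discarded, (4.1) gives $b_k<f^*+K$. So we only have to count the iterations.

Suppose $S_T\ne\emptyset$. Put $c_k=u_k(x_k)+\theta\in[\theta,K]$ and $\delta_k=b_k-b_{k+1}\ge0$. For $k<T$,

$$u_k(x_{k+1})\ge a(x_{k+1})-b_k+\theta\ge c_{k+1}-\delta_k .$$

Also $u_k(x_k)\le c_k/K$, because $u_k(x_k)\le1$. Hence (4.3) yields $q_k\ge K(c_{k+1}-\delta_k)/c_k$. We claim that

$$\ln q_k\ge\ln\frac{Kc_{k+1}}{c_k}-\kappa\delta_k,\qquad \kappa=\frac2\theta\ln\frac{K^2}\theta\ge\frac2\theta .$$

If $\delta_k\le\theta/2$, this follows from $\ln(1-\delta_k/c_{k+1})\ge-2\delta_k/\theta$. Otherwise the right-hand side is negative, while $q_k\ge1$.

Now sum over $k<T$, using $\prod_kq_k\le m$ and $\sum_k\delta_k\le q+1$. We obtain

$$T\ln K\le\ln m+\ln\frac K\theta+\kappa(q+1)=(1+o(1))\ln m. \qquad\square$$

For example, $\lceil\log_2m\rceil$ calls give accuracy $3\nu$ on $\Sigma_m$, while its certificate may require $m/4$ calls. Thus, unlike in [11], no modification of the primal method can deliver dual solutions at the same rate.

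## 5 Lower bounds for primal methods

We use a version of the resisting oracle of [10]. We may assume that a method never calls the oracle twice at the same point, and we count its output as one more query. So if $N$ queries can all be kept at error greater than $K$, then $\mathcal P(Q,K)\ge N$. When a construction has $\nu(f)\le\nu_0$, all its answers are to be divided by $\nu_0$.

**Lemma 3** *Let $\mathcal U_1,\dots,\mathcal U_T$ be finite families of affine functions, and let points $z_1,\dots,z_N$, $N\le T$, arrive one at a time. We can answer each $z_k$ immediately by an affine function $w_k$, and finally select one member of each family, so that the minimum $h$ of the selected functions satisfies, for all $k$:*

1. *$w_k\ge h$ and $w_k(z_k)=h(z_k)$;*
2. *$h(z_k)\le w(z_k)$ for all members $w$ of at least $T-N+1$ families.*

**Proof:**
At step $k$, among all members of the unused families, select one with the least value at $z_k$, and mark its family as used. Let $w_k$ have the least value at $z_k$ among the $k$ functions selected so far. After step $N$, complete the selection arbitrarily. Every member of the $T-k+1$ families available at step $k$ is at least $w_k(z_k)$ at $z_k$. This covers all later selections, and both claims follow. □

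Thus $-w_k$ is a valid answer for the convex function $-h$.

**Theorem 4** *For fixed $K$ and $m\to\infty$,*

$$\mathcal P(\Sigma_m,K)=\begin{cases}\Theta(m),&0<K<1,\\ (1+o(1))\log_Km,&K>1.\end{cases}$$

**Proof:**
The upper bounds are given by Theorems 1 and 3.

Let $K<1$. Fix an integer $s>2/(1-K)$, and put $N=\lfloor m/(2s)\rfloor$ and $T=2N$. Take $T$ disjoint blocks of $s$ coordinates. Let $\mathcal U_t$ consist of the functions $Tx^{(i)}$ with $i$ in block $t$. The function $h$ from Lemma 3 is nonnegative and has maximum $1$ on $\Sigma_m$. At the queries, $h\le T/(sN)=2/s$. So for $f=-h$ all errors are at least $1-2/s>K$.

Let $K>1$. Fix a rational number $q=A/B>K$, and $\eta\in(0,1)$ such that

$$q(1-\eta)-\eta>K(1+\eta). \tag{5.1}$$

Call a set of $B$ consecutive residues in $\mathbb Z_A$ an *arc*. For $m_1=\lfloor q^NN\ln A\rfloor+1$, there are words $\sigma_1,\dots,\sigma_{m_1}\in\mathbb Z_A^N$ such that every product of $N$ arcs contains one of them. Indeed, independent uniform words fail with probability at most $A^N\exp(-m_1q^{-N})<1$.

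We run two copies of Lemma 3 with $T=N$. In the first copy, $\mathcal U_t$ consists of the functions

$$q\sum\{x^{(i)}:\ i\le m_1,\ \sigma_i^{(t)}\in J\},\qquad J\text{ an arc}.$$

Their average over $J$ is at most $1$ on $\Sigma_m$. Hence the resulting function $h_1$ is at most $1$ at the queries. Some word $\sigma_{i_*}$ lies in the product of the selected arcs, so $h_1(x)\ge qx^{(i_*)}$ on $\Sigma_m$.

For the second copy, take $N$ further disjoint blocks of $\lceil N/\eta^2\rceil$ coordinates. Family $t$ consists of the functions $\frac N\eta x^{(i)}$ with $i$ in block $t$. The resulting function $h_2\ge0$ is at most $\eta$ at the queries.

Answer each query by minus the sum of the two answers. At the end, set

$$a(x)=-qx^{(i_*)},\qquad f=\max\{a-1-\eta,\ -h_1-h_2\}.$$

Then $a-1-\eta\le f\le a$, so $\nu(f)\le1+\eta$. At the queries, $-h_1-h_2\ge-1-\eta\ge a-1-\eta$. Hence the answers are valid for $f$, and $f\ge-1-\eta$ there.

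Now put weight $1-\eta$ on $i_*$ and weight $\eta/N$ on each coordinate selected in the second copy. At this point, $f\le-q(1-\eta)-1$. By (5.1), all errors exceed $K(1+\eta)$.

The construction needs $m_1+N\lceil N/\eta^2\rceil\le m$, which allows $N=(1-o(1))\log_qm$. Finally, let $q\downarrow K$. □

Thus the linear part can be removed, up to an error $O(\nu)$, in one call on a symmetric body and in $O(\ln n)$ calls on a simplex. One might expect the simplex, as the least symmetric body, to be the worst case. This is far from true.

**Theorem 5** *Let $q\ge3$ be an integer and $n\ge20q^2\ln q$. There is an $n$-dimensional polytope $Q$ with*

$$\mathcal P\Big(Q,\frac q{20}\Big)\ge N\stackrel{\rm def}{=}\Big\lfloor\frac n{20q\ln q}\Big\rfloor .$$

**Proof:**
Note that $N\ge q$. Put $r=\lceil8N\ln q\rceil\le9N\ln q$. We need two codes of length $r$:

- words $\alpha_\gamma\in[q]^r$, $\gamma\in[qN]$, any two of which agree in at most $3r/q$ positions;
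- words $\beta_\sigma\in\{0,1\}^r$, $\sigma\in[q]^N$, any two of which agree in at most $3r/4$ positions.

Both exist by the greedy Gilbert–Varshamov argument. By the Chernoff bound, a random word violates the first condition with a given word with probability at most

$$(e^2/27)^{r/q}\le e^{-r/q}\le q^{-8N/q}\le\frac1{qN}.$$

By Hoeffding's inequality, the corresponding probability for the second code is at most $e^{-r/8}\le q^{-N}$.

To each pair $(\gamma,\sigma)\in[qN]\times[q]^N$ assign the vector $v(\gamma,\sigma)$ with coordinates

$$Z_{\gamma'}=\mathbf 1[\gamma=\gamma'],\qquad X_{t,i}=\mathbf 1[\sigma^{(t)}=i],\qquad Y_{j,i,b}=\mathbf 1[\alpha_\gamma^{(j)}=i,\ \beta_\sigma^{(j)}=b].$$

Here $\gamma'\in[qN]$, $t\in[N]$, $i\in[q]$, $j\in[r]$ and $b\in\{0,1\}$. The number of coordinates is $2qN+2qr\le20qN\ln q\le n$. Let $Q$ be the convex hull of these vectors. Its dimension can be raised to exactly $n$ by taking a product with a cube on which the functions do not depend.

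Apply Lemma 3 to $\mathcal U_t=\{qX_{t,i}:i\in[q]\}$, $t\in[N]$, and answer by $-w_k$. Each family has average $1$ on $Q$. So we obtain a word $\sigma$ such that $h=q\min_tX_{t,\sigma^{(t)}}$ is at most $1$ at all $N$ queries.

At each query, fewer than $q$ of the coordinates $Z_{\gamma'}$ exceed $1/q$. Hence some $\gamma$ has $Z_\gamma\le1/q$ at all queries. Define

$$a=3+\frac{3q}4Z_\gamma-\frac qr\sum_{j=1}^rY_{j,\alpha_\gamma^{(j)},\beta_\sigma^{(j)}},\qquad f=\max\{a-5,\ -h\}.$$

Let us check that $-h\le a$ at all vertices.

- At $v(\gamma',\sigma')$ with $\gamma'\ne\gamma$, the first code gives $a\ge0\ge-h$.
- At $v(\gamma,\sigma')$ with $\sigma'\ne\sigma$, the second code gives $a\ge3\ge-h$.
- At $v(\gamma,\sigma)$, we have $a=3-q/4$ and $-h=-q$.

By convexity, $-h\le a$ on $Q$. So $a-5\le f\le a$, and $\nu(f)\le5$.

At the queries, $a-5\le-\frac54<-1\le-h$. Thus the answers are valid for $f$, and $f\ge-1$ there. But $f(v(\gamma,\sigma))=-2-q/4$. All errors are therefore at least $1+\frac q4>5\cdot\frac q{20}$. □

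The choice $q=\lceil20K\rceil$ gives item 3 of the Introduction. In particular, for every fixed $K$, however large, the worst-case value of $\mathcal P(Q,K)$ is $\Theta(n)$.

## 6 Dimension-free bounds

Let $B$ be the unit Euclidean ball. Suppose that, after an affine change of variables, $B\subseteq Q\subseteq\alpha B$. Then $N$ calls give the classical accuracy [10]

$$\alpha V(f)/\sqrt N . \tag{6.1}$$

We recall the argument. Let $\theta=\alpha/\sqrt N\le1$, and let $x^*$ be a solution. The projected subgradient method, started at $0$ with steps of length $\theta$, finds a zero subgradient or a point $x_i$ with $\langle g_i,x_i-(1-\theta)x^*\rangle\le\theta\|g_i\|$. In the latter case,

$$f(x_i)\le f\big((1-\theta)x^*+\theta g_i/\|g_i\|\big)\le f^*+\theta V(f).$$

On the ball itself, $\nu$ can replace $V(f)$ in (6.1), up to a constant. However, this property is unstable.

**Theorem 6**

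1. *In every dimension, $\mathcal P(B,K)\le3+144/K^2$.*
2. *For every $n\ge2$ and $\eta\in(0,\frac12)$, there is a symmetric body $Q$ with $(1-2\eta)B\subseteq Q\subseteq B$ and $\mathcal P(Q,K)\ge n-1$ for all $K<\frac12$.*

**Proof:**
1. Two calls produce the cap (2.6), over which the variation of $f$ is at most $4\nu$. If it is a single point, we are done. Otherwise, after a rotation, $C=\{x\in B:x^{(n)}\ge1-\tau\}$ with $0<\tau\le2$. The substitution $x=(\sqrt\tau\,y,\,1-\tau s)$ turns $C$ into

$$\{(y,s):\ 0\le s\le1,\ \|y\|^2\le2s-\tau s^2\}.$$

This set lies between the balls of radii $\frac12$ and $\frac32$ centered at $(0,\frac12)$. By (6.1), $N$ further calls give accuracy $12\nu/\sqrt N$.

2. Take

$$Q=\Big\{x\in B:\ |x^{(n)}|+\eta\max_{i<n}|x^{(i)}|\le1-\eta\Big\}\supseteq(1-2\eta)B .$$

For $\tau>0$, put $a(x)=(1-\eta-x^{(n)})/\tau$ and $y_i(x)=\eta x^{(i)}/\tau$, $i<n$. Then $|y_i|\le a$ on $Q$. If $\tau$ is small enough, $Q$ contains all points with $a=1$ and $y_i=\pm1$.

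Apply Lemma 3 to $\mathcal U_i=\{a+y_i,\,a-y_i\}$ with $T=N=n-1$. Answer by $a-w_k$ if $w_k(z_k)\le2$, and by $a-2$ otherwise. These answers are valid for $f=a-\min\{2,h\}$. Since $h\ge0$ on $Q$, we have $\nu(f)\le2$.

At the queries, $h\le a$, and so $f\ge0$. At the point with $a=1$ and $y_i$ equal to the selected signs, $h=2$ and $f=-1$. Thus all errors are at least $1$, which is half of the bound on $\nu(f)$. □

In the last construction, the linear part $a$ may even be disclosed to the method. So, at a fixed accuracy, adding a known linear function can raise the complexity from $O(1)$ to $\Omega(n)$.
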